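\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\title{Independent Innovation Analysis\\ When Every Regime Has Its Own Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent innovation analysis recovers the $n$ innovations of a general nonlinear vector autoregressive (NVAR) process from changes in their distribution across regimes. However, it presupposes that the regime changes nothing else, neither the propagation of the past nor the measurement of the present. We remove this restriction by letting each regime transform the input and the output of the NVAR by its own unknown diffeomorphisms. For every NVAR whose past moves the present in all $n$ directions, and almost all innovation densities, $n+1$ regimes identify the innovations of each regime up to permutation and component-wise transformations. This number cannot be lowered, even when the regime-specific maps are absent. For every innovation model with the usual variability, and almost every NVAR, we prove more: the output maps may also depend on the past, provided that they are built from a bounded number of smooth functions with fewer arguments than the NVAR itself. Identifiability always fails if one more argument is allowed. It also always fails for instantaneous mixtures, so both results are a genuine benefit of the dynamics.
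\end{abstract}

\section{INTRODUCTION}

Multivariate time series are often recorded under several regimes, such as policy periods in economics or subjects and sessions in neuroscience. Differences between regimes can reveal the innovations that drive the series, as in identification through heteroskedasticity \citep{Rigobon2003}. \citet{Morioka2021} established this for the general nonlinear vector autoregressive (NVAR) model $x_t=f(x_{t-1},s_t)$, in a framework named independent innovation analysis (IIA). Their main theorem concerns $n$ conditionally independent innovations from exponential families of order $k\ge2$. It identifies them, up to permutation and component-wise transformations, from $nk+1$ sufficiently different values of an auxiliary variable.

Related work addresses several of these assumptions. In nonlinear independent component analysis (NICA), \citet{Hyvarinen2019} use $2n+1$ regimes without an exponential family, and \citet{Montagna2026} need only two auxiliary regimes when the mixing is triangular. \citet{Virolainen2026} reduces the indeterminacy of IIA to permutation and sign for a particular family, and \citet{Yamada2026} apply IIA to latent causal processes. These results rest on one invariance: \emph{the mixing is the same in all regimes}. It makes the unknown Jacobian cancel from density ratios between regimes. Yet a new policy changes the propagation of shocks as well as their variances, and a new subject comes with a new map from brain to sensors.

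Known ways around this invariance need other structure. One can assume linearity \citep{Bacchiocchi2015,Sturma2023}, paired observations \citep{Gresele2019}, or several matched distributions in each domain \citep{Shrestha2024}. One can also restrict the dynamics so strongly that each regime can be analyzed alone. Examples are instantaneous mixtures of components that are independent given the past \citep{Yao2022}, and models in which present and past are additively separated \citep{Duffy2026}. We know of no result for a general NVAR whose mixing varies with the regime.

Here we give two such results. The regimes share only an unobserved nonparametric core, whose input and output each regime transforms in its own unknown way. Theorem~\ref{th:1} covers every core with a full-rank dependence on the past, for generic innovation densities, and uses the optimal number $n+1$ of regimes. Theorem~\ref{th:2} covers every smooth innovation model with the variability of \citet{Morioka2021} or \citet{Hyvarinen2019}, for a generic core, and allows output maps that depend on the past. Counterexamples show that some genericity is unavoidable and that neither theorem has an analogue in NICA.

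\section{MODEL DEFINITION}

\subsection{NVAR Model with Regime-Specific Mixing}

Let $x_t\in\R^n$ with $n\ge2$, and let $y_t=(x_{t-1},\dots,x_{t-\ell})\in\R^d$, $d=n\ell$, be the lag vector. The regime $u_t\in\{0,\dots,m\}$ is observed. All maps are smooth ($C^\infty$). We consider the model
\begin{equation}\label{eq:model}
x_t=B_{u_t}\bigl(y_t,\;f(A_{u_t}(y_t),s_t)\bigr).
\end{equation}
The \emph{input map} $A_u$ is a diffeomorphism of $\R^d$. The \emph{core} $f(z,\cdot)$ and the \emph{output map} $B_u(y,\cdot)$ are diffeomorphisms of $\R^n$ for all $z,y\in\R^d$. All of them are unknown. We call $B_u$ \emph{lag-free} if it does not depend on $y$. The model of \citet{Morioka2021} is the case where every $A_u$ and $B_u(y,\cdot)$ is the identity.

Let $g(z,\cdot)$ be the inverse of $f(z,\cdot)$. Define a diffeomorphism of $\R^{d+n}$ by $T_u(z,x)=(y,B_u(y,x))$ with $y=A_u^{-1}(z)$. The demixing model is then
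\begin{equation}\label{eq:demix}
s_t=g\bigl(T_{u_t}^{-1}(y_t,x_t)\bigr).
\end{equation}
We call $T_u\circ T_0^{-1}$ the \emph{translation} from regime $0$ to regime $u$.

A diffeomorphism of $\R^n$ is \emph{component-wise} if it is a permutation of the coordinates followed by scalar diffeomorphisms. A \emph{symmetry} of $f$ is a triple of diffeomorphisms $(\alpha,\sigma,\phi)$ such that
\begin{equation}\label{eq:sym}
f(\alpha(z),\sigma(s))=\phi(f(z,s))\qquad\text{for all }z,s.
\end{equation}
We call it component-wise if $\sigma$ is, and trivial if all three maps are identities.

\subsection{Innovation Model}

We assume the following throughout.
\begin{itemize}
\item[A1.] Given $u_t=u$, the innovation $s_t$ is independent of the past and has density $p_u(s)=\exp\sum_{i=1}^n\rho_{ui}(s_i)$, with smooth real functions $\rho_{ui}$.
\end{itemize}
The next condition is used only in Theorem~\ref{th:2}. Put $\Gamma_i=(\rho_{ui}-\rho_{0i})_{u=1}^m:\R\to\R^m$.
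\begin{itemize}
\item[A2.] (Variability) For a dense set of $s\in\R^n$, the $2n$ vectors $\Gamma_i'(s_i),\Gamma_i''(s_i)$, $i=1,\dots,n$, are linearly independent.
\end{itemize}
\citet{Hyvarinen2019} require this at every $s$. It also holds for the strongly exponential families \citep{Khemakhem2020} with $k\ge2$ and invertible modulation matrix used by \citet{Morioka2021}. There $\Gamma_i=\Lambda_iq_i+\text{const}$, where $[\Lambda_1,\dots,\Lambda_n]$ is injective and the sufficient statistic $q_i$ maps no interval into a line. The latter property makes $q_i'$ and $q_i''$ independent on a dense set.

\section{LEARNING AND IDENTIFIABILITY}

\subsection{Maximum-Likelihood Framework}\label{sec:ml}

Under Eq.~\ref{eq:model}, the Jacobians no longer cancel between regimes, so the contrastive methods of IIA do not apply. We instead fit a second model $(\hat f,\hat A_u,\hat B_u,\hat p_u)$ satisfying A1 by conditional maximum likelihood, and compute $\hat s_t$ from its version of Eq.~\ref{eq:demix}.

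As in earlier work, our statements concern the limit of infinite data. Precisely, a \emph{fit} is any minimizer, over a class containing the true model, of
\[
\sum_u\int \mathrm{KL}\bigl(p(\cdot\mid y,u)\,\big\|\,\hat p(\cdot\mid y,u)\bigr)\,\mu_u(dy),
\]
where $p(\cdot\mid y,u)$ is the transition density and $\mu_u$ is the law of the lag in regime $u$. We assume that each $\mu_u$ has full support. This is automatic for exogenous regimes, because the transition densities are positive. The minimum is zero, so by continuity the fits are exactly the models of the class with the true transition densities. We call such models \emph{equivalent} to the true one, and write
\[
\Psi_u=T_u^{-1}\circ\hat T_u .
\]
The translations are estimated correctly if and only if $\Psi_0=\dots=\Psi_m$.

\subsection{Arbitrary Dynamics and Generic Innovations}

We express genericity through finite-dimensional perturbations, following \citet{Sauer1991}. Given any densities $p_u$ as in A1 and real coefficients $\theta=(\theta_{uil})$, let
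\begin{equation}\label{eq:tilt}
p_u^\theta(s)\propto\exp\sum_{i=1}^n\rho^\theta_{ui}(s_i),\qquad
\rho^\theta_{ui}=\rho_{ui}+\sum_{l=0}^D\theta_{uil}\tanh^l .
\end{equation}
The learner knows neither the base densities nor this parametrization. Supplementary Material~\ref{app:1} proves the following.

\begin{Theorem}\label{th:1}
There is an integer $D_0(n,d)$ with the following property. Suppose that:
\begin{enumerate}
\item The observations follow Eq.~\ref{eq:model} with lag-free output maps.
\item The matrix $\partial_zf(z,s)$ has rank $n$ on a dense subset of $\R^{d+n}$.
\item There are at least $n+1$ regimes, with innovation densities $p_u^\theta$ and $D\ge D_0(n,d)$.
\item The fit is taken over all models with lag-free output maps.
\end{enumerate}
Then for Lebesgue-almost every $\theta$, whatever the true $A_u$ and $B_u$, every fit satisfies
\[
\hat s_t=v_{u_t}(s_t)
\]
with component-wise maps $v_u$ that do not depend on the lag. Moreover, $\sigma=v_u^{-1}\circ v_0$ and $(\alpha,\phi)=\Psi_u\circ\Psi_0^{-1}$ form a symmetry of $f$. In particular, if $f$ has no nontrivial component-wise symmetry, then $v_0=\dots=v_m$ and the translations are identified.
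\end{Theorem}

The fitted model needs no rank condition, variability or parametric form. The second assumption says that the past can move the present in every direction. Since $f$ may ignore some lags, an upper bound on the order is enough.

The indeterminacy in the Theorem is exact. For component-wise symmetries $(\alpha_u,\sigma_u,\phi_u)$,
\begin{equation}\label{eq:converse}
B_u\bigl(f(A_u(y),s)\bigr)=(B_u\circ\phi_u^{-1})\bigl(f(\alpha_u(A_u(y)),\sigma_u(s))\bigr),
\end{equation}
and the right-hand side is an equivalent model with innovations $\sigma_u(s)$.

\subsection{Arbitrary Innovations and Generic Dynamics}

We next fix the innovation densities, which may for instance be Gaussian, and let the output maps depend on the lag. Say that $B(y,x)$ has \emph{complexity at most $L$} if its coordinates can be computed from those of $(y,x)$ in at most $L$ steps. Each step applies an arbitrary smooth real function of at most $n+d-1$ arguments to inputs or to results of earlier steps. For suitable $L$, this class contains:
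\begin{itemize}
\item all maps $\mu(y)+C(y)b(x)$, so that each regime has its own nonparametric conditional location and scale matrix;
\item all maps $b(c(y),x)$ with an unknown nonlinear summary $c:\R^d\to\R^{d-1}$ of the past;
\item all conditional flows given by neural networks of a given size with smooth activations.
\end{itemize}

To perturb a given core, set
\begin{equation}\label{eq:pert}
g_\theta(z,x)=g(z,x)+\chi(z,x)P_\theta(z,x),\qquad|\theta|<1,
\end{equation}
where $P_\theta:\R^{d+n}\to\R^n$ is the polynomial map of degree at most $D$ with coefficient vector $\theta$. The weight $\chi$ is any positive smooth function such that all $g_\theta(z,\cdot)$ are diffeomorphisms.\footnote{Take $\chi=\sum_{j\ge1}c_j\chi_j$ for a locally finite partition of unity with compact supports. Choose $c_j>0$ so that the $s$-derivative of $(c_j\chi_jP_\theta)(z,f(z,s))$ has norm at most $2^{-j-1}$ for $|\theta|<1$. Then $s\mapsto g_\theta(z,f(z,s))$ is the identity plus a contraction.} Let $f_\theta(z,\cdot)$ denote the inverse. Supplementary Material~\ref{app:2} proves the following.

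\begin{Theorem}\label{th:2}
For every $L$ there is an integer $D_1(n,d,L)$ with the following property. Suppose that:
\begin{enumerate}
\item The observations follow Eq.~\ref{eq:model} with output maps of complexity at most $L$.
\item The core is $f_\theta$, obtained from an arbitrary core by Eq.~\ref{eq:pert} with $D\ge D_1(n,d,L)$.
\item The innovation densities are fixed and satisfy A2.
\item The fit is taken over all models that satisfy A2 and have output maps of complexity at most $L$.
\end{enumerate}
Then for Lebesgue-almost every $\theta$, whatever the true $A_u$ and $B_u$, every fit has the true translations and satisfies $\hat s_t=v(s_t)$. The map $v$ is component-wise and depends on neither the regime nor the lag.
\end{Theorem}

Thus the full conclusion of \citet{Morioka2021} survives the loss of invariance for almost every core. The fitted core is unrestricted.

The Theorem also shows that almost every core has no nontrivial component-wise symmetry. Otherwise we could add one regime to a family satisfying A2 and apply Eq.~\ref{eq:converse} in that regime alone, which would change its translation. The last case of Theorem~\ref{th:1} is therefore the typical one.

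\section{EXAMPLES}

\subsection{Sessions with Different Sensors}

Let a hidden process follow $h_t=f(h_{t-1},s_t)$. In session $u$, its innovations have density $p_u$, and we record $x_t=B_u(h_t)$ through an unknown diffeomorphism. This is Eq.~\ref{eq:model} with $A_u=B_u^{-1}$. No two sessions need share a sensor map or an innovation distribution, and no observations are paired. For a core of full rank without nontrivial component-wise symmetries, Theorem~\ref{th:1} generically recovers the innovations and all the maps $B_u\circ B_0^{-1}$ from $n+1$ sessions.

\subsection{Switching Autoregressions}

Take $\ell=1$ and $f(z,s)=z+s$. This covers $x_t=\Phi_ux_{t-1}+C_us_t$ with arbitrary invertible matrices $\Phi_u,C_u$, as well as its nonlinear version $x_t=B_u(A_u(x_{t-1})+s_t)$. Differentiating Eq.~\ref{eq:sym} once in $z$ and once in $s$ shows that all symmetries are affine. Hence the maps $v_u$ of Theorem~\ref{th:1} differ only by a permutation, scaling and shift of their arguments. This holds although the fit is not told that the innovations are additive.

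\subsection{Cases Without Identifiability}

Call a model \emph{unidentifiable} if some equivalent model has innovations that, in some regime, are not a component-wise function of the true ones. The following is proven in Supplementary Material~\ref{app:3}.

\begin{Proposition}\label{prop}
The model is unidentifiable in each of the following cases.
\begin{enumerate}
\item[(a)] There are between $2$ and $n$ regimes, and $|\log(p_1/p_0)(s)|\to\infty$ as $|s|\to\infty$. This holds even if $A_u$ and $B_u$ are known.
\item[(b)] The output maps are allowed to be arbitrary smooth functions of all $n+d$ arguments.
\item[(c)] The output maps are lag-free and $f$ does not depend on $z$.
\item[(d)] The output maps are lag-free, $\ell=1$, $f(z,s)=z+s$, and the innovations are Gaussian.
\end{enumerate}
\end{Proposition}

The condition in (a) holds, for example, for Gaussian densities whose variances all increase from regime $0$ to regime $1$. It persists for every $\theta$ in Eq.~\ref{eq:tilt}, so $n+1$ is optimal in Theorem~\ref{th:1}. Cases (b)--(d) hold for any number of regimes. By (b), the number $n+d-1$ of arguments is optimal in Theorem~\ref{th:2}. Case (c) is NICA with regime-specific mixing. By (d), ``almost every'' cannot be replaced by ``every'' in either theorem.

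\section{DISCUSSION}

The original IIA treats the lag as a nuisance, which is carried along so that NICA theory applies. Here the lag is what makes identification possible. When it moves, one velocity field transports the transition densities of all regimes, provided that they are written in the coordinates of the core. With $n+1$ regimes this field can be eliminated, which leaves a differential equation in $n+d$ variables (Eq.~\ref{eq:E}). Wrongly aligned regimes would have to satisfy that equation using only functions of fewer variables, which is generically impossible.

Several ingredients are borrowed. Differentiating a change-of-variables formula in an exogenous variable is a standard device for simultaneous equations \citep{Matzkin2008}. Counting Taylor coefficients to exclude superpositions goes back to the thirteenth problem of \citet{Hilbert1902}, and the polynomial perturbations follow \citet{Sauer1991}. Lemma~\ref{lem:sym} is a version of the classical rigidity of three-webs \citep{Chern1936}. The last step of Theorem~\ref{th:2} is the cross-derivative argument of \citet{Hyvarinen2019} and \citet{Morioka2021}. The counterexamples use measure-preserving maps as in \citet{Hyvarinen1999} and \citet{Buchholz2022}.

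The results have limitations. They assume observed regimes and $C^\infty$ maps, and they give no test for membership in the exceptional sets. They provide no finite-sample rate, and we report no experiments. In particular, estimation under Theorem~\ref{th:2} should be expected to deteriorate as $L$ grows, since the class then approaches case (b) of Proposition~\ref{prop}.

\section{CONCLUSION}

We showed that the innovations of a general NVAR process can be identified when each regime changes the mixing as well as the innovation distribution. Unknown nonlinear maps at the input and the output generically cost no additional regimes: $n+1$ suffice, and fewer do not suffice even without such maps. For generic dynamics, the output maps may further depend on the past, up to a sharp limit on their number of arguments. Temporal dependence can thus replace the invariant mixing on which nonlinear source separation has relied.

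\newpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

The $K$-jet of a map at a point is the list of its value and derivatives up to order $K$ there. The Lemmas are stated and proven in Supplementary Material~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{th:1}}\label{app:1}

\paragraph{Step 1 (transport identity).}
This step holds for any two equivalent models of the form of Eq.~\ref{eq:model}, and will be used again for Theorem~\ref{th:2}. Let $F_u(z,\cdot)$ be the log-density of $\hat f(z,\hat s)$ for $\hat s\sim\hat p_u$, and put $G_u=g\circ\Psi_u$. For an observation $(y_t,x_t)=\hat T_u(z,x)$ in regime $u$, the fitted innovation is $\hat g(z,x)$ and the true one is $G_u(z,x)$. Equivalence and the change-of-variables formula give
\begin{equation}\label{eq:F}
F_u=\log\hat p_u(\hat g)+\log|\det\partial_x\hat g|=\log p_u(G_u)+\log|\det\partial_xG_u| .
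\end{equation}

Let a dot denote the derivative in one fixed coordinate of $z$. For functions of $(z,x)$, the operators $\nabla$ and $\dv$ act on $x$. Define the vector field $V$ by $V(z,\hat f(z,\hat s))=\dot{\hat f}(z,\hat s)$. The expression $F_u(z,\hat f(z,\hat s))+\log|\det\partial_{\hat s}\hat f|$ equals $\log\hat p_u(\hat s)$, which is free of $z$. Differentiating it gives
\begin{equation}\label{eq:transport}
\dot F_u+V\cdot\nabla F_u+\delta=0\quad\text{for all }u,\qquad\text{where }\delta=\dv V .
\end{equation}

Fix a set $U$ of $n+1$ regimes. For functions $(L_u)_{u\in U}$ on $\R^n$, let $\Delta[L]$ be the determinant with rows $(\nabla L_u^\top,1)$. It is unchanged when a common function is added to all $L_u$, and a change of variables multiplies it by the Jacobian determinant. Where $\Delta[F]\ne0$, the vectors $\nabla F_u$, $u\in U$, form an affine basis of $\R^n$. There Eq.~\ref{eq:transport} determines $V$ and $\delta$ from the first derivatives of the $F_u$ by Cramer's rule.

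Let $\beta_u\in\R^n$ be the linear part of the $u$-th barycentric coordinate for this basis. Then $\sum_{u\in U}\beta_u=0$ and $\sum_{u\in U}\nabla F_u\,\beta_u^\top=I$. The gradient of Eq.~\ref{eq:transport} is
\[
\nabla\dot F_u+(\nabla^2F_u)V+(\partial_xV)^\top\nabla F_u+\nabla\delta=0 .
\]
Take the inner product with $\beta_u$ and sum over $U$. The last term disappears and the third becomes $\tr\partial_xV=\delta$. Hence
\begin{equation}\label{eq:E}
E:=\delta+\sum_{u\in U}\beta_u\cdot\bigl(\nabla\dot F_u+(\nabla^2F_u)V\bigr)=0\qquad\text{wherever }\Delta[F]\neq0 .
\end{equation}
In $E$, we regard $V$, $\delta$ and $\beta_u$ as the rational functions of $(\dot F_u,\nabla F_u)_{u\in U}$ given by Cramer's rule. Each has denominator $\Delta[F]$.

\paragraph{Step 2 (removing the lag).}
We now use the assumptions of Theorem~\ref{th:1}. The true densities are $p_u^\theta$, and $\Psi_u(z,x)=(\alpha_u(z),\phi_u(x))$ with diffeomorphisms $\alpha_u,\phi_u$. By the last expression in Eq.~\ref{eq:F}, the derivatives of $F_u$ that occur in $E$ are affine in
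\begin{equation}\label{eq:XY}
X_{ui}=(\rho^\theta_{ui})'(G_{ui}),\qquad Y_{ui}=(\rho^\theta_{ui})''(G_{ui}).
\end{equation}
Their coefficients are smooth functions of the list $J(z,x)$ of the $1$-jets of $\alpha_u$ at $z$ and the $3$-jets of $\phi_u$ at $x$, $u\in U$. The first derivatives involve only $X$. Thus $\Delta[F]$ and $\Delta[F]^2E$ are polynomials in $(X,Y)$ to which Lemma~\ref{lem:grid} applies. We discard its null sets for every $U$ and every coordinate of $z$.

Regard $X$ as a free variable. We have $\nabla F_u=(\partial_xG_u)^\top X_u+\nabla\log|\det\partial_xG_u|$ with $\partial_xG_u$ invertible, so the vectors $\nabla F_u$ can be given arbitrary values. Therefore $\Delta[F]$ is never the zero polynomial. By Lemma~\ref{lem:grid}, its actual value is nonzero on a dense open set $O$.

By Eq.~\ref{eq:E} and Lemma~\ref{lem:grid}, $\Delta[F]^2E$ is the zero polynomial at every point of $O$. The coefficient of $Y_{ui}$ in $E$ is
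\[
(\beta_u\cdot\nabla G_{ui})\,\bigl(\dot G_{ui}+V\cdot\nabla G_{ui}\bigr),
\]
a product of two rational functions of $X$. The first is not identically zero, because a suitable affine basis gives $\beta_u=\nabla G_{ui}\neq0$. So the second vanishes identically. Evaluating it at the actual $X$ yields $\dot G_u+(\partial_xG_u)V=0$ on $O$, and then everywhere by continuity.

This holds for every regime and every coordinate of $z$. It says that $w_u(\hat s):=G_u(z,\hat f(z,\hat s))$ does not depend on $z$. Thus $s_t=w_{u_t}(\hat s_t)$ with diffeomorphisms $w_u$, and $g\circ\Psi_u=w_u\circ\hat g$. For any two regimes $u,o$ we obtain
\begin{equation}\label{eq:gsym}
g\circ(\Psi_u\circ\Psi_o^{-1})=(w_u\circ w_o^{-1})\circ g .
\end{equation}
Equivalently, $(\alpha_u\circ\alpha_o^{-1},\,w_u\circ w_o^{-1},\,\phi_u\circ\phi_o^{-1})$ is a symmetry of $f$. Also, by Eq.~\ref{eq:F}, $\Delta[\log\hat p]\ne0$ on the dense open set $\hat g(O)$.

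\paragraph{Step 3 (equations on a grid).}
A diffeomorphism whose Jacobian has only one nonzero entry per row is component-wise, since invertibility and continuity force these entries to follow a fixed permutation. Suppose that some $w_u$ is not component-wise. Then there are $i$ and $j\ne k$ with $\partial_jw_{ui}\,\partial_kw_{ui}\ne0$ on an open box. Fix a set $U$ of $n+1$ regimes containing this regime.

Shrink the box so that $\Delta[\log\hat p]\neq0$ on it, and so that each of the functions $\partial_jw_{ui}$, $\partial_kw_{ui}$ ($u\in U$, $i\le n$) is identically zero or nowhere zero. Call $u\in U$ \emph{mixed} if both are nonzero for some $i=i(u)$. At least one regime is mixed. Choose a reference $o\in U$, not mixed if possible, and put $\sigma_u=w_u\circ w_o^{-1}$. Shrink the box again so that $w_o$ maps it into one of the balls of Lemma~\ref{lem:sym}. There $\sigma_u=\Sigma(\eta_u,\cdot)$ for some $\eta_u\in\R^{n+d+d^2}$.

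Put $L_u(s)=\log p^\theta_u(\sigma_u(s))+\log|\det\partial_s\sigma_u(s)|$. Since $w_u$ carries $\hat p_u$ to $p_u^\theta$, we have at $s=w_o(\hat s)$
\[
\log\hat p_u(\hat s)=L_u(s)+\log|\det\partial w_o(\hat s)|,\qquad
\Delta[\log\hat p](\hat s)=\Delta[L](s)\det\partial w_o(\hat s).
\]
Eliminating the Jacobian of $w_o$ gives
\begin{equation}\label{eq:cell}
L_u(s)-\log|\Delta[L](s)|=\log\hat p_u(\hat s)-\log|\Delta[\log\hat p](\hat s)| .
\end{equation}

Choose a grid $\hat s^{ab}$, $1\le a,b\le N$, in the box. Its $j$-th coordinate depends only on $a$, its $k$-th only on $b$, and the others are constant. We can arrange that, for every mixed $u$, the $N^2$ numbers $t_u^{ab}=w_{u,i(u)}(\hat s^{ab})$ are distinct. Indeed, both partial derivatives are nonzero, so each coincidence is a closed nowhere dense condition on the $2N$ grid coordinates.

Consider Eq.~\ref{eq:cell} at all grid points and for all mixed $u$. This is a smooth system in $\theta$ and in the following quantities, which we treat as free unknowns $\omega$:
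\begin{itemize}
\item the points $s^{ab}=w_o(\hat s^{ab})$;
\item the vectors $\eta_u$ and the normalizing constants of $p_u^\theta$, $u\in U$;
\item the values and first derivatives of the scalar functions $\hat\rho_{ui}$ at the grid coordinates.
\end{itemize}
The last two items comprise at most $cN$ numbers, with $c$ depending only on $n$ and $d$.

\paragraph{Step 4 (counting).}
At the solution just constructed, the derivative of the system in $\theta$ is onto if $D\ge2N^2$. To see this, fix a mixed $u$ and a cell $(a,b)$. Hermite interpolation gives a polynomial in $\tanh$ that equals $1$ at $t_u^{ab}$, vanishes at the other points $t_u^{a'b'}$, and has zero derivative at all of them. Adding a multiple of it to $\rho^\theta_{u,i(u)}$ leaves every $\Delta[L](s^{a'b'})$ unchanged. It therefore changes equation $(u,a,b)$ at unit rate and changes no other.

If all regimes in $U$ are mixed, there are $(n+1)N^2$ equations and at most $nN^2+cN$ unknowns. Otherwise $o$ is not mixed, so each coordinate of $s^{ab}$ depends on $a$ alone or on $b$ alone. Then there are at least $N^2$ equations and at most $nN+cN$ unknowns. For $N>n+c$, the equations outnumber the unknowns in both cases.

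The system is determined by $f$, the base densities, the ball, and finitely many choices of indices. So only countably many systems arise, and Lemma~\ref{lem:count} confines $\theta$ to a null set. Outside it, every $v_u=w_u^{-1}$ is component-wise. Eq.~\ref{eq:gsym} with $o=0$ gives the remaining claims. \qed

\subsection{Proof of Theorem~\ref{th:2}}\label{app:2}

Put $r=n+d$ and $\zeta=(z,x)\in\R^r$. We use Step~1 above with $G_u=g_\theta\circ\Psi_u$. Suppose that, for some true and fitted models, the maps $\Psi_u$ are not all equal. Steps 1--3 below show that this confines $\theta$ to a null set.

\paragraph{Step 1 (choosing a point).}
By A2 for the fit and Eq.~\ref{eq:F}, the vectors $\nabla F_u$, $0\le u\le m$, affinely span $\R^n$ on a dense open set. Let $S(\zeta)=\{u:\Psi_u(\zeta)=\Psi_0(\zeta)\}$. The points where the vectors span and $S(\zeta)$ omits some regime form a nonempty open set. Choose $\zeta^*$ in it so that $S=S(\zeta^*)$ has the least cardinality. Near $\zeta^*$, continuity gives $S(\zeta)\subseteq S$, and minimality gives equality. Thus $\Psi_u=\Psi_0$ near $\zeta^*$ for $u\in S$, while $\Psi_u(\zeta^*)\ne\Psi_0(\zeta^*)$ for $u\notin S$.

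There are $u\in S$ and $u'\notin S$ with $\nabla F_u(\zeta^*)\ne\nabla F_{u'}(\zeta^*)$, since otherwise all the vectors would coincide. Extend this pair to an affine basis, indexed by $U$. At $\zeta^*$ we then have
\[
\beta_S:=\sum_{u\in U\cap S}\beta_u\ne0,
\]
because the corresponding sum of barycentric coordinates takes both values $0$ and $1$.

\paragraph{Step 2 (equations and unknowns).}
By Eq.~\ref{eq:E}, the $K$-jet of $E$ vanishes at $\zeta^*$ for every $K$. This gives $\binom{K+r}{r}$ equations. By the last expression in Eq.~\ref{eq:F}, they are smooth in $\theta$ and in the $(K+3)$-jets of $\Psi_u$ at $\zeta^*$, $u\in U$.

Each of $T_u$ and $\hat T_u$ is computed in at most $L+d$ steps by functions of at most $r-1$ arguments. The $d$ extra steps compute the inverse input map. There are finitely many ways to connect these steps; fix one for each map. By the chain rule and the formulas for derivatives of an inverse, the derivatives of $\Psi_u=T_u^{-1}\circ\hat T_u$ at $\zeta^*$ up to order $K+3$ are rational functions of the derivatives of the constituent functions up to that order, each taken at one point. The denominators are powers of the nonzero Jacobian determinant of $T_u$.

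Let $\omega$ collect the latter derivatives and the points $\Psi_u(\zeta^*)$, $u\in U$. Then
\[
\dim\omega\le(n+1)\Bigl[r+2(L+d)\binom{K+r+2}{r-1}\Bigr]=O(K^{r-1}).
\]
Fix $K=K(n,d,L)$ so that this bound is less than $\binom{K+r}{r}$, and put $D_1=(n+1)(K+4)$.

\paragraph{Step 3 (surjectivity).}
Polynomials of degree at most $D_1$ realize arbitrary $(K+3)$-jets at any $n+1$ or fewer distinct points. Multiplication by $\chi>0$ is invertible on jets. We can therefore vary $\theta$ so as to change the $(K+3)$-jet of $g_\theta$ arbitrarily at $\Psi_0(\zeta^*)$, while keeping it fixed at $\Psi_u(\zeta^*)$ for $u\in U\setminus S$. As $\Psi_0$ is a diffeomorphism, this changes the jets of the $G_u$, $u\in U\cap S$, by a common arbitrary amount, and leaves the jets of the other $G_u$, $u\in U$, fixed.

Let $0\le k\le K$, and let $Z:\R^r\to\R^n$ be a homogeneous polynomial map of degree $k+3$ in $\zeta-\zeta^*$. Take the common variation to have the jet of $\partial_xG_0(\zeta^*)Z$. By Eq.~\ref{eq:F}, the first variation of $F_u$ for $u\in U\cap S$ is
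\[
\dv Z+O(|\zeta-\zeta^*|^{k+3}).
\]
The quantities $V,\delta,\beta_u$ involve only first derivatives of the $F_u$, so their variations vanish to order at least $k+1$. The first variation of $E$ is consequently
\[
(\beta_S\cdot\nabla)\,(\partial+V(\zeta^*)\cdot\nabla)\,\dv Z+O(|\zeta-\zeta^*|^{k+1}),
\]
where $\partial$ is the derivative denoted by a dot.

The first two operators are derivatives in nonzero constant directions of $\R^r$. Each of them, like $\dv$, maps the homogeneous polynomials of any positive degree onto those of the next lower degree. So the leading term can be any homogeneous polynomial of degree $k$. Taking $k=0,\dots,K$ in turn shows that the derivative of the $K$-jet of $E$ in $\theta$ is onto. Apply Lemma~\ref{lem:count} for each of the finitely many choices of $U$ and of connections. Outside a null set of $\theta$, every fit has $\Psi_0=\dots=\Psi_m$, and hence the true translations.

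\paragraph{Step 4 (separation).}
The true innovation $w(z,\hat s)=G_0(z,\hat f(z,\hat s))$ is now the same function in all regimes. Subtracting Eq.~\ref{eq:F} for regime $0$ from the others gives
\[
\sum_i\Gamma_i(w_i(z,\hat s))=\sum_i\hat\Gamma_i(\hat s_i).
\]
Differentiate in $\hat s_j$ and in any other coordinate $c$ of $(z,\hat s)$:
\[
\sum_i\bigl[\Gamma_i''(w_i)\,\partial_jw_i\,\partial_cw_i+\Gamma_i'(w_i)\,\partial_j\partial_cw_i\bigr]=0 .
\]
Each $w(z,\cdot)$ is a diffeomorphism, so A2 gives $\partial_jw_i\,\partial_cw_i=0$ on a dense set, and then everywhere. At each point and for each $i$, some $\partial_jw_i$ is nonzero. All other first derivatives of $w_i$, including those in $z$, therefore vanish there. Thus $w$ is free of $z$ and component-wise, and we take $v=w^{-1}$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:3}

\paragraph{Case (a).}
Put $\gamma_u=\log(p_u/p_0)$ for $1\le u\le m\le n-1$. Choose a maximal subfamily containing $\gamma_1$ whose gradients are linearly independent at some point $s^*$. Complete it with linear functions to $h_1,\dots,h_{n-1}$, with gradients independent at $s^*$. Define a vector field $W$ by
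\[
p_0\,W\cdot\xi=\det(\nabla h_1,\dots,\nabla h_{n-1},\xi),\qquad\xi\in\R^n .
\]
Then $W(s^*)\ne0$, and $\dv(p_0W)=0$ because $dh_1\wedge\dots\wedge dh_{n-1}$ is closed. Maximality gives $W\cdot\nabla\gamma_u=0$, so $\dv(p_uW)=0$ for all $u$. The orbits stay in the compact level sets of $\gamma_1$. Hence $W$ has a complete flow $R_\tau$, which preserves every $p_u$.

For small $\tau\neq0$, the map $R_\tau$ moves $s^*$ and has Jacobian close to $I$ there. If it were component-wise, it would act on each coordinate by an increasing map that preserves a positive probability density. It would then be the identity, a contradiction. Replacing the core by $f(z,R_\tau(\cdot))$ gives the required model.

\paragraph{Cases (b)--(d).}
Let $N_u$ be the coordinate-wise increasing map that carries $p_u$ to the standard Gaussian. Let $Q$ be the rotation by $\pi/4$ in the first two coordinates. The map $R_u=N_u^{-1}\circ Q\circ N_u$ preserves $p_u$ and is not component-wise. Keep $f$, $A_u$ and $p_u$, and set
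\[
\hat B_u(y,x)=B_u\bigl(y,f(z,R_u(g(z,x)))\bigr),\qquad z=A_u(y).
\]
This is an equivalent model with $s_t=R_{u_t}(\hat s_t)$, which proves (b). In case (c), the same $\hat B_u$ is lag-free. In case (d), $R_u(s)=C_us+c_u$ is affine, and
\[
B_u\bigl(A_u(y)+R_u(\hat s)\bigr)=(B_u\circ R_u)\bigl(C_u^{-1}A_u(y)+\hat s\bigr)
\]
is again a model with lag-free output maps. \qed

\subsection{Lemmas}\label{app:lem}

\begin{Lemma}\label{lem:count}
Let $H(\theta,\omega)$ be a smooth map from an open subset of $\R^q\times\R^e$ to $\R^M$, with $M>e$. For almost every $\theta$, there is no $\omega$ at which $H=0$ and $\partial_\theta H$ is onto.
\end{Lemma}

\begin{proof}
The pairs $(\theta,\omega)$ with these two properties form a possibly empty submanifold of dimension $q+e-M<q$. Its projection to $\R^q$ is a smooth image of a manifold of lower dimension, and so is null.
\end{proof}

\begin{Lemma}\label{lem:grid}
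Let $\partial_zf$ have rank $n$ on a dense set, and fix a set $U$ of $n+1$ regimes. For diffeomorphisms $\alpha_u,\phi_u$, $u\in U$, put $G_u(z,x)=g(\alpha_u(z),\phi_u(x))$, and let $J(z,x)$ list the $1$-jets of $\alpha_u$ at $z$ and the $3$-jets of $\phi_u$ at $x$. Let $Q(X,Y;J)$ be a polynomial in $(X,Y)$ with coefficients smooth in $J$. If $D$ exceeds a bound depending only on $n$ and $d$, then for almost every $\theta$ the following holds for all $\alpha_u,\phi_u$. If $Q$, evaluated at Eq.~\ref{eq:XY} and $J(z,x)$, vanishes on an open set, then $Q(\cdot,\cdot;J(z,x))$ is the zero polynomial at every point of that set.
\end{Lemma}

\begin{proof}
Suppose that the assertion fails for some $\theta$. Then on some product of open balls the polynomial is nonzero, while its actual value is zero. Choose $z_1,\dots,z_N$ in the first ball and $x_1,\dots,x_N$ in the second.

Each $G_{ui}$ has $\partial_xG_{ui}\ne0$ everywhere. Since $\partial_zg=-(\partial_xg)\,\partial_zf$ at corresponding points, it also has $\partial_zG_{ui}\ne0$ on a dense set. In an equality $G_{ui}(z_a,x_b)=G_{ui}(z_{a'},x_{b'})$ between different cells, one of $z_a,x_b$ occurs only on the left. The equality is therefore a closed nowhere dense condition on the chosen points. So we may assume that, for each $(u,i)$, the $N^2$ numbers $G_{ui}(z_a,x_b)$ are distinct.

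Let $\omega$ collect the jets of the $\alpha_u$ at the $z_a$ and of the $\phi_u$ at the $x_b$. It has at most $cN$ entries, with $c=c(n,d)$. It determines smoothly all $J(z_a,x_b)$ and $G_{ui}(z_a,x_b)$. Take $N>c$ and $D\ge3N^2$. By Hermite interpolation, for this $\omega$, the affine map from $\theta$ to the values of $(X,Y)$ in all $N^2$ cells is onto.

In each cell, $Q$ vanishes at the actual $(X,Y)$ to some finite order $\kappa\ge1$. Hence one of its partial derivatives of order $\kappa-1$ in $(X,Y)$ vanishes there and has nonzero gradient. Selecting one such derivative per cell gives $N^2$ smooth equations $H(\theta,\omega)=0$ with $\partial_\theta H$ onto. There are finitely many selections, and $N^2>cN$. Lemma~\ref{lem:count} shows that $\theta$ lies in a null set.
\end{proof}

\begin{Lemma}\label{lem:sym}
Let $\partial_zf$ have rank $n$ on a dense set. There are countably many open balls with dense union in $\R^n$, and for each ball a smooth map $\Sigma$ from an open subset of $\R^{n+d+d^2}\times\R^n$ to $\R^n$, with the following property. For every symmetry $(\alpha,\sigma,\phi)$ of $f$ there is $\eta$ such that $\sigma=\Sigma(\eta,\cdot)$ on that ball.
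\end{Lemma}

\begin{proof}
Put $M=(\partial_sf)^{-1}\partial_zf$. Differentiate Eq.~\ref{eq:sym} in $z$ and in $s$, and eliminate the Jacobian of $\phi$. This gives
\[
\partial\sigma(s)\,M(z,s)=M(\alpha(z),\sigma(s))\,\partial\alpha(z).
\]
Consider the balls with rational center $s_0$ and rational radius for which there is $z_0$ such that $M(z_0,\cdot)$ has rank $n$ throughout the ball. Their union is dense. For each ball fix such a $z_0$, and let $M^+(s)$ be the smooth right inverse $M^\top(MM^\top)^{-1}$ of $M(z_0,s)$. On the ball,
\[
\partial\sigma(s)=M(\alpha(z_0),\sigma(s))\,\partial\alpha(z_0)\,M^+(s).
\]
Along the segment from $s_0$ to $s$, this is an ordinary differential equation for $\sigma$. Its initial value and parameters are determined by $s$ and $\eta=(\sigma(s_0),\alpha(z_0),\partial\alpha(z_0))$. Let $\Sigma(\eta,s)$ be the value of its solution at the end of the segment. By uniqueness and smooth dependence on parameters, $\Sigma$ is defined on an open set, is smooth, and has the stated property.
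\end{proof}

\end{document}
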